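# How Many Voters Does It Take to Make Breaking Ties Easy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether the chair of a single transferable vote (STV) election can elect a given candidate by breaking ties is NP-complete. We determine when this hardness survives noise. Suppose the votes are independent, and each is uniformly random with a fixed probability $0<\varphi<1$ and otherwise comes from an adversarially chosen distribution. With $m$ candidates and $n=m^\alpha$ voters, control by tie-breaking takes expected polynomial time if $\alpha\ge4$. If $0<\alpha<4$, no polynomial-time algorithm is correct with probability $2/3$ for all such distributions unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even for identically distributed votes of which 99% are noise. Manipulation by one voter has the same threshold. For a coalition of $b=m^\beta$ voters, with $0\le\beta<\alpha$, the threshold is $b=\sqrt n/m^2$. Near the threshold, we also determine the exponent of the running time under the randomized Exponential Time Hypothesis.

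## 1 INTRODUCTION

A voting rule that eliminates candidates one by one may meet a tie in any round, and whoever resolves these ties may be able to choose the winner. Mattei, Narodytska and Walsh [14] studied this as a form of control and showed that it is NP-complete for several multi-round rules. For STV, hardness was stated by Conitzer, Rognlie and Xia [7], and a proof appears in [4]. Bartholdi and Orlin [1] had earlier proved that STV is NP-hard for one voter to manipulate.

Mattei et al. close by asking whether their worst-case results say anything about typical elections. The question is especially pressing for tie-breaking. The reductions rely on many carefully placed ties, and a few random votes can destroy them. With a fixed number of candidates, ties in large noisy elections are rare [18], and coalitions of size $o(\sqrt n)$ are almost always powerless [15, 19, 20]. Experiments have also found STV manipulation easy to decide on random profiles [17]. One might expect any substantial noise to remove the complexity barrier.

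For STV, this depends on the size of the electorate. Let each vote be uniformly random with a fixed probability strictly between 0 and 1, and let an adversary choose its distribution otherwise. When $n$ is a power of $m$, we prove that control by tie-breaking remains hard below $n=m^4$ and takes expected polynomial time from $n=m^4$ onwards. For a coalition whose size $b<n$ is also a power of $m$, manipulation becomes easy at $n=b^2m^4$. If one-way functions exist, then below the threshold there are noisy elections in which the chair can almost always elect her candidate, but cannot efficiently find out how.

The difficulty is to obtain enough ties. Two candidates chosen in advance, each with about $n/m$ votes, tie with probability about $\sqrt{m/n}$. Gadgets built from such pairs therefore run out of ties near $n=m^3$. We instead let a large pool of candidates compete for last place. Their scores stay close together, and we show that this forces ties at a much higher rate. We cannot predict when these ties occur or whom they involve. So the election records its own elimination order, hashes the record, and treats the result as a truth assignment.

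Smoothed analysis of voting was proposed by Baumeister, Hogrebe and Rothe [2] and by Xia (see [18]). The closest earlier work is that of Xia and Zheng [21], whose noise model we use. They study rules such as Kemeny's, whose winners are hard to compute however ties are broken. Hillebrand et al. [11] prove strong inapproximability results for bribery and the margin of victory under STV. Gap constructions can absorb noise that is small compared with an agent's budget. Here the chair cannot change even one vote. We know of no earlier hardness result for control by tie-breaking, or for a single STV manipulator, that survives a constant rate of noise.

Several ingredients have precedents. Candidates who rescue each other appear in [1, 4], and STV winner determination is known to be P-complete [8]. Our use of hashing follows Goldwasser and Sipser [10]. The algorithm searches over elimination orders, as in [6], and its analysis is an isolation argument in the spirit of [3].

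## 2 FORMAL BACKGROUND

An election has $m\ge2$ candidates and a *profile* of $n$ votes, each a strict linear order of the candidates. A vote *sits on* its highest ranked surviving candidate. The *score* of a candidate is the number of votes sitting on it. STV, also called instant runoff, repeatedly eliminates a candidate of lowest score until only the winner remains.

A *run* is any elimination sequence that can arise in this way. Every run is produced by some linear tie-breaking order, namely its own order of elimination. We consider two problems.

**Name:** CONTROL BY TIE-BREAKING
**Question:** Given a profile and a candidate $p$, does $p$ win in some run?

**Name:** MANIPULATION BY $b$ VOTERS
**Question:** Given a profile, a candidate $p$ and a fixed tie-breaking order, can $b$ votes be added so that $p$ wins?

A *culture* is a distribution over votes, and *impartial culture* is the uniform distribution. A culture is *$\varphi$-smooth* if it produces a uniform vote with probability $\varphi$, and otherwise a vote from an arbitrary distribution. We call these votes *random* and *planned*, respectively. In a *$\varphi$-smooth election*, the votes are independent and each comes from a $\varphi$-smooth culture. The cultures may differ between voters. Algorithms are not told which votes are random.

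STV is *smoothly vulnerable* to a problem if some algorithm is always correct and has polynomial expected running time on all $\varphi$-smooth elections. It is *smoothly resistant* if a polynomial-time algorithm that is correct with probability at least $2/3$ on all $\varphi$-smooth elections would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

We often reveal a profile gradually. The *history* records which votes are random and where each vote has sat so far. Suppose each elimination is determined by the preceding history. Conditional on the history, the votes remain independent. By symmetry, a random vote that has to move goes to a uniformly chosen survivor.

Write $L=\log_2m$. The notation $\tilde O$ and $\tilde\Theta$ hides powers of $L$. We write $f\ll g$ if $f\le m^{-\delta}g$ for some constant $\delta>0$ and all large $m$. A quantity is *negligible* if it is $m^{-\omega(1)}$. From Section 4 onwards, $\alpha>\beta\ge0$ are fixed rationals, $m$ is sufficiently large, and

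$$n=\lceil m^\alpha\rceil,\qquad b=\lfloor m^\beta\rfloor,\qquad \kappa=2+\beta-\alpha/2 .$$

Thus $m^\kappa=\Theta(bm^2/\sqrt n)$.

## 3 SEARCHING THE PARALLEL UNIVERSES

We begin with the easy side. Every elimination scatters some random votes, which tends to isolate the next loser.

**Theorem 1.** *Let $b\ge0$ and $\varphi>0$, and suppose that*

$$\varepsilon:=(b+1)\,m\sqrt{\frac{\ln m}{\varphi n}}\le\frac1{20}.$$

*Control by tie-breaking (for $b=0$) and manipulation by $b$ voters (for $b\ge1$) have exact algorithms whose expected running time on $\varphi$-smooth STV elections is $\exp(5\varepsilon m)\cdot\mathrm{poly}(m,n)$.*

**Proof.** Call a sequence $c_1,\dots,c_t$ of distinct candidates *plausible* if each $c_i$ is within $b$ of the lowest score once its predecessors are removed. Scores here count only the $n$ given votes. Every run with $b$ added votes is plausible. We enumerate the plausible sequences by depth-first search and test each complete one that ends in $p$. For the chair, no further test is needed.

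For manipulators, go through the rounds of the sequence in order. In round $t$, commit to each survivor $c\ne c_t$ the fewest additional manipulators needed for $c$ to outlast $c_t$ in that round, counting existing commitments to both. A manipulator is released when her candidate is eliminated. Reject if more than $b$ are ever committed at once.

A vote cannot leave a surviving candidate. By induction, any manipulation producing this sequence therefore places at least the committed number of votes on each survivor, so rejection is correct. If the test passes, each manipulator ranks the candidates to which she is committed, in order, and then $p$. While she is uncommitted, her vote sits on a candidate that is not being eliminated. These votes produce the sequence.

It remains to count plausible sequences. By the Chernoff bound, every candidate is first in at least $\varphi n/2m$ random votes, except with probability $m\exp(-\varphi n/8m)\le m^{1-50m}$. The exceptional profiles contribute at most 1 to the expected number of sequences of each length, so we set them aside.

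Fix $c_1,\dots,c_t$ with $1\le t<m$. Condition on the history just before $c_t$ is removed, which determines whether the sequence is plausible. Condition also on where the planned votes move next. Now $s\ge\varphi n/2m$ random votes move independently and uniformly among $K=m-t$ survivors. Let $\xi_i$ be the number that survivor $i$ receives, and put $\lambda=s/K\ge\varphi n/2m^2$ and $\ell=b+1$.

Let $E_i$ be the event that $i$ ends within $b$ of the lowest score. If $E_i$ holds and we take $\ell$ votes away from $i$, then $i$ is the unique loser. Summing over ordered choices of these votes gives

$$\mathbb E\big[\xi_i(\xi_i-1)\cdots(\xi_i-\ell+1)\mathbf 1_{E_i}\big]\le\lambda^\ell\Pr[\,i\text{ is the unique loser when }s-\ell\text{ votes move}\,].$$

The probabilities on the right sum to at most 1.

Put $\delta=\sqrt{4\ln m/\lambda}$. Then $\ell\delta\le3\varepsilon$, $\ell^2/\lambda\le\varepsilon$, and $\Pr[\xi_i<(1-\delta)\lambda]\le m^{-2}$. When $\xi_i\ge(1-\delta)\lambda$, the product on the left is at least

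$$\lambda^\ell(1-\delta-\ell/\lambda)^\ell\ge\lambda^\ell(1-4\varepsilon).$$

The expected number of plausible extensions is therefore at most

$$\sum_i\Pr[E_i]\le\frac1{1-4\varepsilon}+\frac1m\le1+5\varepsilon+\frac1m .$$

Hence the expected number of plausible sequences of each length is at most $m(1+5\varepsilon+1/m)^m+1\le3m\exp(5\varepsilon m)+1$. $\square$

## 4 FORCING TIES TO OCCUR

For hardness, we need a converse to isolation. The next lemma says that, unless a tie or near tie is likely, the second-lowest score after a transfer exceeds the previous lowest score by noticeably more than the average gain. This cannot go on for many rounds if all the scores stay close together.

**Lemma 1.** *Let $K$ bins, $2\le K\le m$, have integer starting totals $s_1,\dots,s_K$. At most $n$ balls are thrown independently. Ball $j$ lands in each bin with probability $\pi_j$, and misses them all with probability $1-K\pi_j\ge1/2$. Put $\lambda=\sum_j\pi_j$, and let $1\le b_0\le g$ be integers with $\lambda\ge(gL)^2$. Let $q$ be the probability that the two lowest final totals differ by less than $b_0$. Then the expected second-lowest final total is at least*

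$$\min_is_i+\lambda+g-1-30\lambda q/b_0 .$$

**Proof.** Let $\xi_i$ count the balls in bin $i$. Let $I=I(\xi)$ be the first bin of lowest final total. Let $G$ be the difference between the two lowest final totals, and put $q_t=\Pr[G=t]$. Define

$$\Lambda=\sum_{j\text{ misses}}\frac{\pi_j}{1-K\pi_j}.$$

Then $\mathbb E\Lambda=\lambda$ and $\Lambda\le2\lambda$. Compare the outcomes in which ball $j$ lands in bin $i$ with those in which it misses, and sum over $j$. For every function $f$, this gives an identity of the Stein–Chen type [5]:

$$\mathbb E[\xi_if(\xi)]=\mathbb E[\Lambda f(\xi+\mathbf e_i)].\tag{1}$$

By the Chernoff bound, $\Lambda$ and all the $\xi_i$ are within $\lambda/3g$ of $\lambda$, except with negligible probability.

Suppose that subtracting one from a coordinate $i(\xi)$ maps vectors with $G=t$ to vectors with $G=t'$, and that this map is at most $M$-to-one. Summing (1) over the bins gives

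$$\mathbb E[\xi_{i(\xi)}\mathbf 1_{G=t}]\le M\,\mathbb E[\Lambda\mathbf 1_{G=t'}].$$

Hence $q_t\le M(1+1/g)q_{t'}$, up to a negligible additive error. We apply this in two ways.

- Subtracting from bin $I$ changes the gap from $t$ to $t+1$. Here $M=1$, since that bin becomes the unique lowest.
- For $t\ge1$, subtracting from the first bin of second-lowest total changes the gap to $t-1$. If $t\ge2$, that bin becomes the unique second-lowest, so $M=1$. If $t=1$, exactly two bins become lowest, so $M=2$.

Since $2(1+1/g)^g<6$, we have $q_t\le6q_{t'}$ for all $0\le t,t'\le g$, up to negligible error. Some $t'<b_0$ has $q_{t'}\le q/b_0$. Thus $q_t\le6q/b_0$ for all $t\le g$, again up to negligible error. It follows that

$$\mathbb EG\ge g\Pr[G\ge g]\ge g-6g^2q/b_0-o(1).$$

If $G\ge2$, adding a ball to the lowest bin leaves it the unique lowest. So (1) also gives

$$\mathbb E\xi_I=\sum_i\mathbb E[\Lambda\mathbf 1_{I(\xi+\mathbf e_i)=i}]\ge\mathbb E[\Lambda\mathbf 1_{G\ge2}]\ge\lambda-2\lambda(q_0+q_1)\ge\lambda-24\lambda q/b_0-o(1).$$

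The second-lowest total is $s_I+\xi_I+G$. Adding the two estimates and using $g^2\le\lambda$ proves the lemma. $\square$

## 5 COMPUTING WITH ACCIDENTAL TIES

We now give the reduction. It uses identically distributed votes, and it even allows their culture to tend to impartial culture as $m$ grows.

**Theorem 2.** *Fix a rational $\sigma$ with $0<\sigma<\min\{\kappa,\ 1/2,\ \alpha/6,\ (\alpha-\beta)/2\}$. Let $0\le\varphi\le1-1/L$ be rational, and let $\psi$ be a 3-CNF formula with at most $m^\sigma$ variables and clauses. In randomized polynomial time, one can construct a $\varphi$-smooth culture on $m$ candidates, including a candidate $p$, such that $n$ independent votes from it have the following properties.*

1. *Except with negligible probability, every run in which $p$ wins, with up to $b$ arbitrary votes added, yields a satisfying assignment of $\psi$ in polynomial time.*
2. *If $\psi$ is satisfiable, then with probability $1-o(1)$, a coalition of $b$ manipulators can make $p$ win. This holds for any tie-breaking order fixed in advance.*
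3. *If $\psi$ is satisfiable and $\beta=0$, then with probability $1-o(1)$, the chair can make $p$ win with no votes added.*

*The probabilities are over the construction and the votes.*

The proof occupies the rest of this section.

### 5.1 The culture

**Parameters.** Choose a rational $\gamma$ just below $\min\{1,\alpha/3,\alpha-\beta\}$ and a rational $\rho$ such that

$$\sigma<\rho<\min\{\gamma/2,\ 2\gamma+\beta-\alpha/2\}.$$

This is possible because, at the limiting value of $\gamma$, the last expression in the braces equals $\min\{\kappa,\ \alpha/6+\beta,\ 3\alpha/2-\beta\}>\sigma$. Put

$$k=\lfloor m^\gamma\rfloor,\qquad J=4\lceil m^\sigma\rceil,\qquad r=\lceil(\gamma-\rho)L\rceil,\qquad Q=2^r.$$

Then

$$k\ll m,\qquad k^3\ll n,\qquad kb\ll n,\qquad JQ\ll k,\qquad \sqrt k+\frac{\sqrt n}{kb}\ll Q.\tag{2}$$

**The circuit.** Let $\psi$ have $v$ variables. Choose a uniform $v\times JQr$ Toeplitz matrix $T$ over $\mathbb F_2$ and a uniform $\zeta\in\mathbb F_2^v$. We call $(T,\zeta)$ the *key*. The values $Tx+\zeta$, for $x\in\mathbb F_2^{JQr}$, are uniform and pairwise independent [13]. Define

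$$\Gamma(x)=\psi(Tx+\zeta).$$

A Toeplitz product is part of a polynomial product. It can be read from an integer product by allowing $O(L)$ bits per coefficient. Multiplication of $N$-bit integers has efficiently constructible circuits of size $N(\log N)^{O(1)}$ and depth $(\log N)^{O(1)}$ [16]. Hence $\Gamma$ has a circuit of size $\tilde O(JQ)$ and depth $\tilde O(1)$. By inserting copying trees, we may assume that all gates are NOR gates with fan-in at most two, and that all inputs and gates have fan-out at most two.

A NOR gate with no inputs has value 1. We supply each key bit by a gate that either does or does not read its own private input-free gate. The rest of the wiring does not depend on the key.

Let $o$ be the output gate, and add one further NOR gate $p$ that reads only $o$. Give the gates levels $1,\dots,d$, with $d=\tilde O(1)$, that increase along wires and do not depend on the key. Put $o$ alone at level $d-1$ and $p$ alone at level $d$.

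**Candidates.** There are $k$ *core* candidates and $m-k$ *dummies*. Each core candidate $c$ has an initial *height* $h(c)$. The core consists of the following.

- There are $J$ *blocks*, numbered $u=0,\dots,J-1$. Block $u$ has a *pool* of $Q$ candidates, named by the $r$-bit strings, each of height $H_u=2rQu$. It also has *recorders* $R^y_{t,j}$ of height $H_u+rt+j$, for $1\le t\le Q$, $0\le j<r$ and $y\in\{0,1\}$.
- There is a candidate for each gate, including $p$. A gate of level $i$ has height $ik$.
- There is a *sink* $z$, and there are enough *fillers* to bring the core to size $k$. These have height $(d+1)k$.

By (2), all but $o(k)$ core candidates are fillers. We identify the $JQr$ recorders $R^1_{t,j}$ with the inputs of the circuit.

**Transfers.** Put $W=(d+2)k$ and $B=4W$. We define weights $w(c,c')$ by the following table, whose first four rows apply within each block. Here $a[j]$ is bit $j$ of the pool candidate $a$. Unlisted weights are zero.

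| From $c$ | To $c'$ | $w(c,c')$ |
|---|---|---|
| pool candidate | every other pool candidate | $2r$ |
| pool candidate $a$ | every $R^y_{t,j}$ with $y\ne a[j]$ | $r$ |
| $R^y_{t,j}$ | $R^y_{t',j}$ for every $t'>t$ | $r$ |
| $R^y_{t,j}$ | $R^{1-y}_{t,j}$ | $W$ |
| circuit input or gate | every gate that reads it | $W$ |
| filler $f$ | $p$ | $B+h(f)$ |

The total weight leaving $c$ is at most $B+h(c)$. The total weight entering a block candidate is at most $B$.

**Votes.** Let $Z=\sum_c(B+h(c))$, summing over the core, so that $kB\le Z\le2kB$. A planned vote has first choice $c$ with probability $(B+h(c))/Z$. It then selects $c'$ with probability $w(c,c')/(B+h(c))$, and selects nobody with the remaining probability. The vote is

$$c\succ c'\succ z\succ p\succ\text{all others in a fixed order},$$

with missing or repeated entries omitted. Mixing these votes with random votes at rate $\varphi$ gives the culture.

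We use the following scales:

$$\Delta=\frac{(1-\varphi)n}{Z}=\tilde\Theta(n/k^2),\qquad \eta=L\sqrt{n/k},\qquad g=\lfloor\sqrt\Delta/L\rfloor,\qquad b_0=\min\{b,g\}.$$

By (2), we have $\eta+b_0\ll\Delta$ and $L^2\sqrt{nk}+b\ll k\Delta$.

Suppose the dummies and a set $D$ of core candidates have been removed, with $p\notin D$. The current *height* of a survivor is $h_D(c)=h(c)+\sum_{c'\in D}w(c',c)$. For fixed $D$, its expected score is

$$\frac{\varphi n}{k-|D|}+\Delta\big(B+h_D(c)\big).\tag{3}$$

There are two exceptions, for which (3) is a lower bound: the sink, and $p$ after the sink is removed.

Call a survivor *parked* if it has received a weight $W$ from an eliminated candidate. An unparked block candidate always has height at most $2rQJ+4rQ\le k/2$.

### 5.2 Evaluating the circuit

Let $N_c$ be the number of planned votes with first choice $c$. Call the profile *typical* if both of the following hold.

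- Every core candidate has $|N_c-\Delta(B+h(c))|\le\eta$.
- For every set of at most $10kL$ survivors, all scores are within $L^2\sqrt{nk}$ of their expectations.

The first condition fails with negligible probability by the Chernoff bound, since $\mathbb EN_c\le2n/k$. The second concerns $\exp(O(kL^2))$ scores. By Hoeffding's inequality, each fails with probability at most $2\exp(-2kL^4)$. So the profile is typical except with negligible probability.

**Lemma 2.** *Consider any run on a typical profile with at most $b$ votes added. The dummies are eliminated first. Let $x$ indicate which circuit inputs are eliminated before any gate is. Then $p$ wins if and only if $\Gamma(x)=1$.*

**Proof.** Suppose the whole core and some dummy survive. If more than $10kL$ candidates survive, the lowest score is at most $(n+b)/(10kL)\le(1-\varphi)n/5k$. Every core candidate has at least $\Delta B-\eta$ votes, which is more. If at most $10kL$ survive, a dummy's expected score is at least $\Delta B$ below that of every core candidate, and typicality applies. In both cases a dummy is eliminated next.

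From then on, neither the noise nor the added votes can overturn a difference of $k\Delta/2$ in expected scores. Consider the period up to and including the first elimination of $o$ or $p$. By induction, $p$ has height $dk$ in all these rounds, so no filler, sink or parked candidate is eliminated in them. Moreover, a gate can be eliminated only when every block candidate and every gate of lower level is already eliminated or parked. The status of those candidates cannot change again in the period.

By the end of the period, a gate other than $p$ has therefore been eliminated exactly when none of its inputs has been. So elimination represents the value 1 in the circuit with input $x$. If $\Gamma(x)=0$, then $o$ is parked and $p$ is eliminated.

If $\Gamma(x)=1$, then $o$ is eliminated, and the height of $p$ rises to $dk+W$. Thus $p$ outlasts all the fillers. It then holds a $1-o(1)$ share of the planned votes in expectation, so its expected lead over every survivor exceeds $k\Delta$. Hence $p$ wins. $\square$

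This proves part 1 of Theorem 2, since $\Gamma(x)=1$ means that $Tx+\zeta$ satisfies $\psi$.

### 5.3 Recording the eliminations

We next describe the runs that the chair or manipulators will use. Remove the dummies and choose a uniform string of coins $\omega\in\{0,1\}^J$, which we include in the history. The following *script* processes the blocks in order.

In block $u$, for $t=1,\dots,Q$, hold a *contest* that selects the surviving pool candidate $a_t$ of lowest score, with ties resolved by the fixed order. Eliminate $a_t$. Then eliminate $R^{a_t[j]}_{t,j}$ for $j=0,\dots,r-1$.

There is one modification. A contest is *close* if at least two pool candidates survive and their two lowest scores differ by less than $b_0$. At the first close contest of block $u$, if $\omega_u=1$, give a *bonus* of $b_0$ to the candidate about to be selected. A different candidate is then selected. For manipulators, the bonus stays with its holder until the holder is eliminated. For the chair, $b_0=1$ and the bonus lasts for that contest only, so it just resolves an exact tie the other way. The word "score" always excludes the bonus.

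The *record* $x(\omega)\in\{0,1\}^{JQr}$ lists the names of the pool candidates in order of elimination. It is also the indicator of the eliminated circuit inputs.

The script is defined on every profile, whether or not STV would follow it. To show that STV usually does, we need finer estimates than typicality provides. Let $S_i(c)$ be the score of a surviving block candidate after $i$ scripted eliminations. Define its *forecast* by

$$F_i(c)=\mathbb ES_0(c)+\sum_{i'<i}\mathbb E\big[S_{i'+1}(c)-S_{i'}(c)\mid\text{history at step }i'\big].$$

When a candidate $c'$ is eliminated, its random votes move uniformly. Its $N_{c'}$ planned first-choice votes move according to selections that have not yet been revealed. Its other planned votes move to the sink. Thus, if $D$ is the eliminated set,

$$F_i(c)=U_i+\Delta(B+h(c))+\sum_{c'\in D}N_{c'}\frac{w(c',c)}{B+h(c')},\tag{4}$$

where the contribution $U_i$ of the random votes does not depend on $c$.

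Call step $i$ *accurate* if every block candidate has $|N_c-\Delta(B+h(c))|\le\eta$, and every surviving block candidate has

$$S_i(c)\le5n/k\qquad\text{and}\qquad|S_i(c)-F_i(c)|\le\eta.$$

Accuracy is determined by the history.

**Lemma 3.** *Except with negligible probability, every step is accurate. If the profile is typical and every step is accurate, the manipulators can make STV follow their script. If $\beta=0$, the same holds for the chair and her script.*

**Proof.** Throughout the script, (3) is at most $4n/k$ for block candidates. So typicality gives both the bound on $N_c$ and the bound $S_i(c)\le5n/k$.

Fix $c$, and reveal the initial positions and subsequent moves one vote at a time. Its score is a sum of indicators. Its forecast is the sum of their conditional probabilities, which also bounds the sum of their conditional variances.

Freedman's inequality [9] says that a martingale with increments in $[-1,1]$ deviates by $\eta$, while its total conditional variance is at most $V$, with probability at most $2\exp(-\eta^2/(2V+2\eta))$. For $V=6n/k$, this is negligible. Outside this event, on a typical profile, the forecast cannot pass $V$. Just before doing so, it would exceed the score by at least $n/k-1>\eta$. A union bound over $c$ proves the first claim.

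At an accurate step, (4) and the bound on incoming weight give

$$\big|S_i(c)-U_i-\Delta(B+h_D(c))\big|\le2\eta.$$

Heights are integers and $4\eta+b_0<\Delta$. So, among block candidates, a lower height means a lower score, even with a bonus. By typicality, all other core candidates have higher scores than the unparked block candidates, again even with a bonus. It remains to check heights within the blocks.

Just before contest $t$ of block $u$, its pool has height $H_u+2r(t-1)$. Each earlier contest has added exactly $r$ to every $R^y_{t',j}$ with $t'\ge t$. This came from the pool candidate if its bit $j$ differed from $y$, and from a recorder otherwise. The height of $R^y_{t',j}$ is therefore $H_u+r(t'+t-1)+j$. Earlier recorders are eliminated or parked, and later blocks have height at least $H_u+2rQ$. So the pool is strictly lowest.

After $a_t$ is eliminated, $R^{a_t[j]}_{t,j}$ has height $H_u+2rt-r+j$. All other block candidates have height at least $H_u+2rt$. These $r$ recorders do not affect one another's heights, so they are eliminated in the scripted order.

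The chair can thus follow her script. For the coalition, let $b_0$ manipulators rank the bonus holders in order and then $p$, and let the others rank $p$ first. Each holder is eliminated before the next block starts, so the bonuses are supplied as required. At all other times, these votes sit on candidates that the script is not eliminating, and do not affect the run. $\square$

### 5.4 Counting the records

**Lemma 4.** *Each block has a close contest with probability $1-o(1)$, uniformly over the blocks.*

**Proof.** Fix a block. By (4), its surviving pool candidates all have the same forecast. For $t\le Q-1$, let $V_t$ be the second-lowest pool score at contest $t$, minus this forecast.

Call contest $t\le Q-2$ *quiet* if contests $1,\dots,t$ take place at accurate steps and none is close. The quiet contests are $1,\dots,\tau$ for some $\tau\ge0$.

Condition on the history at a quiet contest $t$. We apply Lemma 1 with the surviving pool candidates other than $a_t$ as bins. The lowest starting total is then the second-lowest score at contest $t$. The balls are the votes sitting on $a_t$ or on the $r$ recorders that follow it. Their destinations at contest $t+1$ are independent, and there are three kinds.

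- A random vote goes to a uniform one of the $k-o(k)$ survivors.
- A planned vote with first choice $a_t$ goes to each bin with probability $2r/(B+h(a_t))$.
- Any other planned vote misses all bins.

Each ball misses with probability at least $1/2$. Accuracy gives

$$(gL)^2\le\Delta\le\lambda\le\lambda^*:=4r\Delta+10(r+1)n/k^2=\tilde O(n/k^2).$$

The forecast increases by $\lambda$ in conditional expectation between the two contests. Lemma 1 therefore yields

$$\mathbb E[V_{t+1}-V_t\mid\text{history}]\ge g-1-\frac{30\lambda^*}{b_0}\Pr[\text{contest }t+1\text{ is close}\mid\text{history}].$$

Multiply by the indicator that $t$ is quiet, sum over $t$, and take expectations. At most one quiet contest is immediately followed by a close one, so

$$\mathbb E[V_{\tau+1}-V_1]\ge(g-1)\,\mathbb E\tau-30\lambda^*/b_0.$$

We have $|V_t|\le\eta$ at accurate steps, and $|V_t|\le(k+1)n$ always. By Lemma 3, the left side is at most $2\eta+o(1)$. Since $g=\tilde\Theta(\sqrt n/k)$ and $b_0=\min\{b,g\}$, we obtain from (2) that

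$$\mathbb E\tau=O\!\left(\frac\eta g+\frac{\lambda^*}{gb_0}\right)=\tilde O\!\left(\sqrt k+\frac{\sqrt n}{kb}\right)\ll Q.$$

If all steps are accurate and no contest of the block is close, then $\tau=Q-2$. Markov's inequality completes the proof. $\square$

**Proof of Theorem 2, parts 2 and 3.** Given the profile, call $\omega$ *good* if all its steps are accurate and at least $J/2$ blocks have a close contest. By Lemmas 3 and 4 and Markov's inequality, a uniform $\omega$ is good with probability $1-o(1)$. Hence, with probability $1-o(1)$ over the profile, at least half of all coin strings are good.

Let $X$ be the set of records of good strings. Given the profile, a record determines which blocks have a close contest. It also determines the coin of each such block, because the two values of the coin select different candidates at the first close contest. So each record in $X$ comes from at most $2^{J/2}$ strings. With probability $1-o(1)$, therefore,

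$$|X|\ge2^{J/2-1}.$$

The set $X$ is independent of the key. Indeed, the key affects only the later preferences of planned votes whose first choice is a gate, and those votes never move during a script.

Fix a satisfying assignment $y^*$ of $\psi$, and condition on such a set $X$. By pairwise independence and Chebyshev's inequality,

$$\Pr[\,Tx+\zeta\ne y^*\text{ for all }x\in X\,]\le2^v/|X|\le2^{1-m^\sigma}.$$

Thus, with probability $1-o(1)$, the profile is typical and some $x\in X$ has $\Gamma(x)=1$. By Lemma 3, the corresponding script can be followed. All surviving block candidates are then parked, so $x$ is the circuit input in Lemma 2, and $p$ wins. $\square$

## 6 LOCATING THE THRESHOLD

The algorithm and the reduction meet at $\kappa=0$. For the finer bound below, we use the randomized Exponential Time Hypothesis. By the sparsification lemma [12], it rules out bounded-error algorithms with running time $2^{o(N)}$ for 3-CNF formulas with at most $N$ variables and clauses.

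**Theorem 3.** *Fix rationals $0<\varphi<1$ and $\alpha>\beta\ge0$. Consider manipulation by $\lfloor m^\beta\rfloor$ voters in $\varphi$-smooth STV elections with $\lceil m^\alpha\rceil$ votes.*

1. *If $\alpha\ge4+2\beta$, STV is smoothly vulnerable.*
2. *If $\alpha<4+2\beta$, STV is smoothly resistant, even for identically distributed votes.*
3. *If $3+2\beta\le\alpha<4+2\beta$, the problem can be solved in expected time $\exp(O(m^\kappa\sqrt{\log m}))$. Under the randomized Exponential Time Hypothesis, for no $\delta>0$ can it be solved with success probability $2/3$ on all these elections in time $\exp(O(m^{\kappa-\delta}))$.*

*All three statements, with $\beta=0$, also hold for control by tie-breaking.*

**Proof.** When $\alpha\ge3+2\beta$, Theorem 1 applies for large $m$, with $\varepsilon m=O(m^\kappa\sqrt{\log m})$. This gives part 1 and the upper bound in part 3.

When $\kappa>0$, fix $\sigma$ as in Theorem 2. Given a formula with at most $N$ variables and clauses, take $m=\lceil N^{1/\sigma}\rceil$, construct the culture and sample the votes. With probability $1-o(1)$, the answer to the election problem is yes exactly when the formula is satisfiable. This proves part 2.

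In part 3, we have $\kappa\le1/2\le\min\{\alpha/6,(\alpha-\beta)/2\}$. We may therefore choose $\sigma>\kappa-\delta$. An algorithm with the stated running time would then decide the formula in time $2^{o(N)}$. $\square$

The lower bounds also hold if the adversary must fix a profile, after which each vote is replaced by a random one with probability $\varphi$. The reduction simply samples the planned votes first.

Theorem 2 also gives elections in which control is almost always possible and almost never achieved.

**Corollary 1.** *Suppose one-way functions exist, and fix rationals $0<\varphi<1$ and $0<\alpha<4$. There is a polynomial-time samplable distribution over $\varphi$-smooth cultures with the following property. Draw a culture, and then draw $\lceil m^\alpha\rceil$ independent votes from it. The chair can make $p$ win with probability $1-o(1)$, but every randomized polynomial-time chair succeeds with only negligible probability. The same holds for a single manipulator.*

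**Proof.** Let $f$ be one-way and let $s$ be a uniform string of length $m^{\Omega(1)}$, short enough that the statement $f(s')=f(s)$ can be encoded by a formula of the size allowed in Theorem 2. Apply that theorem with $\beta=0$. The formula is satisfiable, so $p$ can be made to win with probability $1-o(1)$. The election can be generated from $f(s)$ alone. Except with negligible probability, any run that elects $p$ yields a preimage of $f(s)$. $\square$

## 7 CONCLUSION

Noise destroys planned ties, but it creates ties of its own. In STV, these accidental ties can carry a hard computation, and they can do so until the electorate is large enough for a simple search to succeed. Table 1 gives the boundary. It does not depend on the noise rate.

| Agent | Smoothly vulnerable | Smoothly resistant |
|---|---|---|
| Chair who breaks ties | $\alpha\ge4$ | $0<\alpha<4$ |
| One manipulator | $\alpha\ge4$ | $0<\alpha<4$ |
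| $m^\beta$ manipulators | $\alpha\ge4+2\beta$ | $\beta<\alpha<4+2\beta$ |

**Table 1.** STV with $m$ candidates, $m^\alpha$ voters and a fixed noise rate $0<\varphi<1$.

The results are asymptotic, and the hard cultures are constructed for the purpose. They do not show that control is hard under impartial culture itself, or on real election data. The exact exponent of the running time for $\alpha<3+2\beta$ remains open. So do the thresholds for Coombs, Baldwin and ranked pairs, the other multi-round rules that resist control by tie-breaking in the summary of [14].
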